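# Short proofs for minimum information dependence modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum information dependence model of Sei and Yano rests on two theorems: the equations defining the model have a unique solution, and the conditional likelihood approximates the full likelihood. We give short, self-contained proofs of both under the original assumptions. Existence follows from a midpoint identity for the dual functional, with no compactness or approximation argument. The likelihood approximation follows from two applications of Jensen's inequality. The proofs also show that the three notions of feasibility coincide, and they give a rate whose exponent does not depend on the number of variables.

## 1. Introduction

A joint distribution for data of mixed type can be specified by giving its marginals and its interactions separately. Sei and Yano (2022) do this with densities that, for two variables, read

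$$p(x_1,x_2)=e^{\theta^\top h(x_1,x_2)}A_1(x_1)A_2(x_2),$$

where $A_1$ and $A_2$ are chosen to produce the prescribed marginals. Their Theorem 1 states that such a density exists and is unique, for any number $d$ of variables. Their Theorem 2 states that conditioning on the marginal order statistics loses little information about $\theta$. In this paper we reprove both theorems, keeping their numbering.

The first theorem concerns the multi-marginal Schrödinger system. Sei and Yano deduce it from the factorization of entropy minimizers (Csiszár, 1975; Borwein, Lewis and Nussbaum, 1994; see also Rüschendorf and Thomsen, 1993), which carries the difficulty. Nutz (2022) gives a full account of this route for $d=2$. One constructs the entropy minimizer, approximates it by problems with finitely many constraints, and shows that the product form survives in the limit.

There are also proofs that avoid the factorization theorem. Carlier and Laborde (2020) treat bounded costs by inverse function theorems. Di Marino and Gerolin (2020) optimize the dual functional directly for bounded costs, and Brizzi, De Pascale and Kausamo (2025) do so for costs with bounded marginal averages. The closest work is that of Brannan and Gerolin (2027), who treat two Polish spaces and an integrable cost with an integrable additive lower bound. These dual proofs improve an optimizing sequence by entropic transforms, derive a priori estimates, and apply weak compactness and semicontinuity. The last of them also needs a localization argument.

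We use the same dual functional but none of these steps. Along any optimizing sequence, the square roots of the associated densities are already Cauchy in $L_2$. Fatou's lemma and Fubini's theorem then finish the construction, for every $d$ and without topological assumptions.

For the second theorem, the only proof we know is the original one. It reduces the model to a $d$-way contingency table and combines Stirling's formula, multinomial deviation inequalities, a Pythagorean identity, and a stability theorem of Eckstein and Nutz (2022). We instead compare the data with two auxiliary samples, one from the model and one from the product of its marginals. They bound the logarithm of the normalizing sum from opposite sides.

Sections 2 and 3 state the two theorems and explain the ideas. Section 4 mentions what remains open, and Appendix A contains the complete proofs.

## 2. Minimum information dependence model

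### 2.1. Definition

For $i=1,\dots,d$, let $r_i$ be a probability density on a measure space $(\mathcal X_i,\mathrm dx_i)$. Put $\mu_i=r_i\,\mathrm dx_i$, and let $\mu=\mu_1\otimes\dots\otimes\mu_d$ on $\mathcal X=\prod_i\mathcal X_i$. We write $(x_i,y_{-i})$ for the point $y$ with its $i$-th coordinate replaced by $x_i$.

Let $H\in L_1(\mu)$. A *solution* for $H$ consists of measurable functions $a_i:\mathcal X_i\to\mathbb R$ and a number $\psi$ such that, with $a(x)=\sum_i a_i(x_i)$,

$$P:=e^{H-a-\psi}\mu\ \text{ has marginals }\mu_1,\dots,\mu_d,\qquad \int a\,\mathrm dP=0. \tag{1}$$

The second condition includes $a\in L_1(P)$. It does not ask the individual $a_i$ to be integrable.

**Definition 1** (Sei and Yano). A function $H\in L_1(\mu)$ is

- *feasible* if it has a solution;
- *strongly feasible* if it has a solution with $a_i\in L_1(\mu_i)$ for all $i$;
- *moderately feasible* if $\int e^{H(x)-\sum_i b_i(x_i)}\,\mu(\mathrm dx)<\infty$ for some $b_i\in L_1(\mu_i)$.

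The statistical model takes $H=\theta^\top h$, for a given $h:\mathcal X\to\mathbb R^K$, and marginal densities $r_i(\cdot\,;\nu)$. With $u_{\theta,\nu}=\theta^\top h-a-\psi$, its density is

$$p(x;\theta,\nu)=e^{u_{\theta,\nu}(x)}\prod_{i=1}^d r_i(x_i;\nu),\qquad \theta\in\Theta,\ \nu\in\mathrm N. \tag{2}$$

### 2.2. Existence and uniqueness

**Theorem 1.** *For $H\in L_1(\mu)$, feasibility, strong feasibility and moderate feasibility are equivalent. When they hold, $\psi$ is unique and $\sum_i a_i(x_i)$ is unique $\mu$-almost everywhere.*

The original theorem consists of the uniqueness statement and the implication from moderate feasibility to feasibility. The full equivalence is posed as an open problem in Section 5 of Sei and Yano (2022). Integrability of the $a_i$ is, however, known in neighboring settings: see Nutz (2022, Section 2) for $d=2$, and Nutz and Wiesel (2022, Section 6) for continuous nonnegative costs. Our contribution is mainly the proof.

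That proof, in Appendix A.1, minimizes $\int(e^u-u)\,\mathrm d\mu$ over the functions $u$ that differ from $H$ by an integrable additive function. It adapts two classical devices. One is the midpoint argument for projections in Hilbert space, which Csiszár (1975) applied to the primal entropy problem. The other is the recovery of an additive function from its sections, which underlies the closedness arguments in the works cited above.

These devices fit the dual problem because $e^s-s\ge|s|$. A single use of Fatou's lemma therefore shows that the limit of a minimizing sequence is finite, is integrable, and has value at most the infimum.

## 3. Inference

### 3.1. Decomposition of the likelihood

Arrange $n$ observations as an array $X$ with rows $x(1),\dots,x(n)\in\mathcal X$ and columns $X_i=(x_i(t))_{t=1}^n$. Let $\mathbb S_n$ be the symmetric group. For $\sigma\in\mathbb S_n^d$, let $X^\sigma$ be the array with rows $x^\sigma(t)=(x_i(\sigma_i(t)))_{i=1}^d$. The conditional likelihood of the ranks $\pi$, given the marginal order statistics $M$, is

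$$f(\pi\mid M;\theta)=\frac{\exp\sum_t\theta^\top h(x(t))}{\sum_{\sigma\in\mathbb S_n^d}\exp\sum_t\theta^\top h(x^\sigma(t))}.$$

For true parameters $(\theta_0,\nu_0)\in\Theta\times\mathrm N$, the quantity to be bounded is

$$\Lambda_n(\theta,\nu)=\frac1n\left\{\log\frac{\prod_t p(x(t);\theta_0,\nu_0)}{\prod_t p(x(t);\theta,\nu)}-\log\frac{f(\pi\mid M;\theta_0)}{f(\pi\mid M;\theta)}\right\}.$$

Define

$$w_{\theta,\nu}(X)=\prod_{t=1}^n e^{u_{\theta,\nu}(x(t))},\qquad Z_{\theta,\nu}(X)=\frac1{(n!)^d}\sum_{\sigma\in\mathbb S_n^d}w_{\theta,\nu}(X^\sigma).$$

Permuting entries within columns does not change $\sum_t a(x(t))$. Hence $f(\pi\mid M;\theta)=w_{\theta,\nu}(X)/\{(n!)^dZ_{\theta,\nu}(X)\}$, and (2) gives

$$\Lambda_n(\theta,\nu)=\frac1n\log\frac{Z_{\theta_0,\nu_0}(X)}{Z_{\theta,\nu}(X)}+\sum_{i=1}^d\frac1n\sum_{t=1}^n\log\frac{r_i(x_i(t);\nu_0)}{r_i(x_i(t);\nu)}. \tag{3}$$

### 3.2. Approximation by the conditional likelihood

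The hypotheses are those of Sei and Yano.

**Assumption 1.**

1. Each $(\mathcal X_i,d_i,\mathrm dx_i)$ is a metric measure space. For some $\kappa,\delta_0>0$ and $\alpha\ge0$, each $\mathcal X_i$ is covered by at most $\kappa\delta^{-\alpha}$ balls of radius $\delta$ whenever $0<\delta\le\delta_0$.
2. The set $\Theta$ is bounded.
3. The function $h$ is $L_h$-Lipschitz for the metric $\{\sum_i d_i(x_i,y_i)^2\}^{1/2}$.

In particular, the diameters of the $\mathcal X_i$ are at most some $R<\infty$. Thus $h$ is bounded, and the model exists by Theorem 1. As in the original proof, we use the Lipschitz versions of the $a_i$, which are constructed in Appendix A.2. With $D$ the Kullback–Leibler divergence, put

$$\tilde D(\nu_0,\nu)=\sum_{i=1}^d\big\{\|r_i(\cdot\,;\nu_0)-r_i(\cdot\,;\nu)\|_1+D(r_i(\cdot\,;\nu_0),r_i(\cdot\,;\nu))\big\}.$$

**Theorem 2.** *Let Assumption 1 hold, and let the rows of $X$ be i.i.d. with density $p(\cdot\,;\theta_0,\nu_0)$. The following bounds hold for all $n$, with constants $C$ independent of $n$.*

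1. *We have*
$$\mathbb E\Big[\sup_{\theta\in\Theta}|\Lambda_n(\theta,\nu_0)|\Big]\le Cn^{-1/(\alpha+2)}.$$
2. *Suppose also that the functions $\log r_i(\cdot\,;\nu)$, $\nu\in\mathrm N$, have a common Lipschitz constant $L_r$. Then, for every $\mathrm S\subset\mathrm N$ containing $\nu_0$, and with $C$ independent of $\mathrm S$,*
$$\mathbb E\Big[\sup_{\theta\in\Theta,\,\nu\in\mathrm S}|\Lambda_n(\theta,\nu)|\Big]\le C\Big\{\sup_{\nu\in\mathrm S}\tilde D(\nu_0,\nu)+n^{-1/(\alpha+2)}\Big\}.$$

The proof bounds both suprema by measurable variables, so $\mathbb E$ may be read as an outer expectation if necessary.

**Remark 1** (The original rate). In place of $n^{-1/(\alpha+2)}$, Sei and Yano have

$$\varepsilon_n=\max\Big\{n^{-\frac{(d-1)\alpha+1}{2(d\alpha+1)}}(\log n)^{-\frac{\alpha}{2(d\alpha+1)}},\ \Big(\frac{\log n}{n}\Big)^{\frac1{d\alpha+1}}\Big\},\qquad n\ge2.$$

If $\eta$ denotes the second entry, the first equals $(n\eta^\alpha)^{-1/2}$. Hence $\varepsilon_n^{\alpha+2}\ge\eta^\alpha(n\eta^\alpha)^{-1}=1/n$, that is, $n^{-1/(\alpha+2)}\le\varepsilon_n$. Theorem 2 therefore contains the original statement. It improves the exponent unless $\alpha=0$ or $(d-1)\alpha=1$.

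The idea of the proof, given in Appendix A.2, is that $Z=Z_{\theta,\nu}$ is the likelihood ratio of $M$ for the model against independence. The mean of $\log Z$ is thus nonnegative under the model and nonpositive under independence. But $n^{-1}\log Z$ is a Lipschitz function of the empirical marginals, and the two laws have the same marginals. So $n^{-1}\log Z$ must be near zero.

For $d=2$, this likelihood ratio is familiar from the broken sample problem (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025) and from the change of measure of Harchaoui, Liu and Pal (2020). Related partition functions are analyzed by Mukherjee (2016) through large deviations, and to constant order by Duan, Lyu and Powell (2026). Several of these results are much finer for a single bivariate kernel, whereas Theorem 2 needs a bound for every $d$ that is uniform in the parameters.

The auxiliary steps are known in substance and are reproved below. The Lipschitz property of the $a_i$ appears in Di Marino and Gerolin (2020) and in Sei and Yano (2022). The comparison (7) is a finite-sample analogue of the continuity of entropic transport costs in the marginals (Eckstein and Nutz, 2022). The matching estimate is a one-scale form of the argument of Dudley (1969).

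## 4. Future directions

We do not claim that the rate in Theorem 2 is optimal. Any better estimate of the expected matching cost can be inserted in (8) below. The bivariate results just cited suggest that the true order in part 1 may be $1/n$, which a matching argument will not reach in general. It would also be useful to cover statistics that are not Lipschitz, such as $x_1x_2$ on $\mathbb R^2$.

## Appendix A. Proof of the results

### A.1. Proof of Theorem 1

Let $\mathcal A\subset L_1(\mu)$ be the linear space of functions $\sum_i c_i(x_i)$ with $c_i\in L_1(\mu_i)$. Define

$$J(u)=\int(e^u-u)\,\mathrm d\mu,\qquad m=\inf_{u\in H+\mathcal A}J(u).$$

Since $e^s-s\ge|s|$, we have $m\ge0$. In the first two steps we assume moderate feasibility, which says exactly that $m<\infty$.

**First step: the infimum is attained.** Choose $u_k\in H+\mathcal A$ with $J(u_k)$ finite and tending to $m$. Midpoints stay in $H+\mathcal A$, so

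$$\begin{aligned}\int\big(e^{u_k/2}-e^{u_l/2}\big)^2\mathrm d\mu&=J(u_k)+J(u_l)-2J\Big(\frac{u_k+u_l}2\Big)\\&\le J(u_k)+J(u_l)-2m\longrightarrow0.\end{aligned} \tag{4}$$

A Cauchy sequence in $L_2(\mu)$ has an almost everywhere convergent subsequence. Along it, $u_k\to u$ almost everywhere, where $u$ takes values in $[-\infty,\infty)$. By Fatou's lemma,

$$\int|u|\,\mathrm d\mu\le J(u)\le m.$$

In particular, $u$ is integrable and finite almost everywhere.

Every $v\in\mathcal A$ satisfies

$$v(x)=\sum_{i=1}^d v(x_i,y_{-i})-(d-1)v(y)\qquad\text{for }\mu\otimes\mu\text{-a.e. }(x,y). \tag{5}$$

Under $\mu\otimes\mu$, each of the points $x$, $y$ and $(x_i,y_{-i})$ has law $\mu$. Hence (5) passes from $u_k-H$ to the limit $v=u-H$, and all its terms are then integrable. Integrating over $y$ shows, by Fubini's theorem, that $u-H\in\mathcal A$. So $u$ minimizes $J$ on $H+\mathcal A$.

**Second step: the minimizer gives a solution.** Put $P=e^u\mu$, a finite measure. For a measurable set $B\subset\mathcal X_i$, the function

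$$s\longmapsto J\big(u+s1_B(x_i)\big)-J(u)=(e^s-1)P(x_i\in B)-s\mu_i(B)$$

is minimal at $s=0$. Its derivative vanishes there, so $P(x_i\in B)=\mu_i(B)$.

Write $H-u=\sum_i a_i(x_i)+\psi$ with $a_i\in L_1(\mu_i)$ and $\int a_i\,\mathrm d\mu_i=0$. Then (1) holds, and $H$ is strongly feasible.

**Third step: every solution is integrable.** Now assume only that $H$ is feasible, and take any solution. From $s\le e^s$ we get $a\ge H-\psi-\mathrm dP/\mathrm d\mu$, so the negative part $a^-$ lies in $L_1(\mu)$. By Fubini's theorem, $a^-(\cdot\,,y_{-i})\in L_1(\mu_i)$ for some $y_{-i}$. Since $a(\cdot\,,y_{-i})$ differs from $a_i$ by a constant, $a_i^-\in L_1(\mu_i)$ for each $i$. Moreover,

$$-a_i^-(x_i)\le a_i(x_i)\le a(x)+\sum_{j\ne i}a_j^-(x_j),$$

and both bounds are $P$-integrable by (1). As $P$ has $i$-th marginal $\mu_i$, we obtain $a_i\in L_1(\mu_i)$.

Thus $H$ is strongly feasible. Taking $b_i=a_i$ shows that it is also moderately feasible, which completes the equivalence.

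**Final step: uniqueness.** Take two solutions, and let $q$ and $q'$ be the $\mu$-densities of the corresponding measures $P$ and $P'$. By the third step, $\log q-\log q'\in\mathcal A$. This function therefore has the same integral under $P$ and $P'$, which have the same marginals:

$$\int(q-q')(\log q-\log q')\,\mathrm d\mu=0.$$

The integrand is positive wherever $q\ne q'$. Hence $P=P'$ and $a+\psi=a'+\psi'$ $\mu$-almost everywhere. Integrating against $P$ gives $\psi=\psi'$, and then $a=a'$. ∎

### A.2. Proof of Theorem 2

Put $L=2L_h\sup_{\theta\in\Theta}\|\theta\|_2$ and $\mu_i^\nu=r_i(\cdot\,;\nu)\,\mathrm dx_i$. For columns $X_i,Y_i\in\mathcal X_i^n$, define the matching cost and its average over $Y_i$:

$$W(X_i,Y_i)=\min_{\tau\in\mathbb S_n}\frac1n\sum_{t=1}^n d_i\big(x_i(t),y_i(\tau(t))\big),\qquad \Delta_i^\nu(X_i)=\int W(X_i,Y_i)\,(\mu_i^\nu)^{\otimes n}(\mathrm dY_i).$$

In the first two steps we fix $(\theta,\nu)$ and omit it from $u$, $w$, $Z$ and $\mu_i$.

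**First step: $\log Z$ is Lipschitz.** The marginal condition in (1) says that, for $\mu_i$-almost every $x_i$,

$$a_i(x_i)=\log\int\exp\Big(\theta^\top h(x)-\sum_{j\ne i}a_j(x_j)-\psi\Big)\prod_{j\ne i}\mu_j(\mathrm dx_j).$$

Replacing $x_i$ by $y_i$ changes the exponent by at most $(L/2)\,d_i(x_i,y_i)$. The right side is therefore finite everywhere and $(L/2)$-Lipschitz, and we take it as our version of $a_i$. Then $u$ is bounded and

$$|u(x)-u(y)|\le L\sum_i d_i(x_i,y_i). \tag{6}$$

For any two arrays and any $\sigma$, (6) gives

$$|\log w(X^\sigma)-\log w(Y^\sigma)|\le L\sum_{i}\sum_t d_i(x_i(t),y_i(t)).$$

The right side does not depend on $\sigma$, so it also bounds $|\log Z(X)-\log Z(Y)|$. Each column of $Y$ can be reordered without changing $Z(Y)$. Choosing the best orders yields

$$|\log Z(X)-\log Z(Y)|\le nL\sum_i W(X_i,Y_i). \tag{7}$$

**Second step: two applications of Jensen's inequality.** Let $\mathbb E_0$ and $\mathbb E_1$ denote expectation over an array $Y$ whose rows are i.i.d. from $\mu$ and from $e^u\mu$, respectively. Under $\mathbb E_0$, every $Y^\sigma$ has the same law as $Y$. So, if $\phi$ is bounded and measurable with $\phi(Y^\sigma)=\phi(Y)$ for all $\sigma$, averaging over $\sigma$ gives

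$$\mathbb E_1[\phi(Y)]=\mathbb E_0[w(Y)\phi(Y)]=\mathbb E_0[Z(Y)\phi(Y)].$$

The choices $\phi=1$ and $\phi=1/Z$ give $\mathbb E_0[Z]=1$ and $\mathbb E_1[1/Z]=1$. By Jensen's inequality,

$$\mathbb E_0[\log Z(Y)]\le0\le\mathbb E_1[\log Z(Y)].$$

Now fix $X$. Under both laws, the column $Y_i$ is an i.i.d. sample from $\mu_i$. The right side of (7) therefore has the same mean, $nL\sum_i\Delta_i^\nu(X_i)$, under both. Applying $\mathbb E_0$ to (7) bounds $\log Z(X)$ from above, and applying $\mathbb E_1$ bounds it from below. We obtain

$$\frac1n|\log Z_{\theta,\nu}(X)|\le L\sum_{i=1}^d\Delta_i^\nu(X_i)\qquad\text{for every }X,\ \theta\text{ and }\nu. \tag{8}$$

The right side of (8) does not involve $\theta$.

**Third step: the matching cost.** Let $\delta=\delta_0n^{-1/(\alpha+2)}$. Partition $\mathcal X_i$ into $N_i\le\kappa\delta^{-\alpha}$ measurable cells of diameter at most $2\delta$. Write $[X_i]$ for the vector of relative cell frequencies of a column, and $[\lambda]$ for the vector of cell probabilities of a law $\lambda$.

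Match the points of $X_i$ and $Y_i$ within cells as far as possible. The fraction left over is $\frac12\|[X_i]-[Y_i]\|_1$, and these points can be matched at distance at most $R$. Hence

$$W(X_i,Y_i)\le2\delta+R\,\|[X_i]-[Y_i]\|_1.$$

If $Y_i$ is an i.i.d. sample from $\lambda$, the binomial variance and the Cauchy–Schwarz inequality give

$$\mathbb E\|[Y_i]-[\lambda]\|_1\le\sum_{k=1}^{N_i}\sqrt{[\lambda]_k/n}\le\sqrt{N_i/n}. \tag{9}$$

The triangle inequality through $[\mu_i^{\nu_0}]$ and $[\mu_i^\nu]$ now yields, for every $\nu$,

$$\Delta_i^\nu(X_i)\le V_i+R\,\|r_i(\cdot\,;\nu_0)-r_i(\cdot\,;\nu)\|_1, \tag{10}$$

where

$$V_i=2\delta+R\sqrt{N_i/n}+R\,\|[X_i]-[\mu_i^{\nu_0}]\|_1$$

depends on neither $\theta$ nor $\nu$. The observed column $X_i$ is an i.i.d. sample from $\mu_i^{\nu_0}$, so (9) also gives

$$\mathbb E[V_i]\le2\delta+2R\sqrt{N_i/n}\le2\big(\delta_0+R\kappa^{1/2}\delta_0^{-\alpha/2}\big)\,n^{-1/(\alpha+2)}. \tag{11}$$

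**Final step: the two bounds.** For $\nu=\nu_0$, the double sum in (3) vanishes. By (8) and (10),

$$\sup_{\theta\in\Theta}|\Lambda_n(\theta,\nu_0)|\le2L\sum_iV_i,$$

and (11) proves part 1.

For part 2, the function $\ell=\log\{r_i(\cdot\,;\nu_0)/r_i(\cdot\,;\nu)\}$ is $2L_r$-Lipschitz. Its averages over two columns $X_i$ and $Y_i$ thus differ by at most $2L_rW(X_i,Y_i)$. Integrating over $Y_i\sim(\mu_i^{\nu_0})^{\otimes n}$ gives

$$\Big|\frac1n\sum_t\ell(x_i(t))-D(r_i(\cdot\,;\nu_0),r_i(\cdot\,;\nu))\Big|\le2L_r\Delta_i^{\nu_0}(X_i)\le2L_rV_i.$$

Substituting this, (8) and (10) into (3), we get, simultaneously for all $\theta$ and $\nu$,

$$|\Lambda_n(\theta,\nu)|\le2(L+L_r)\sum_iV_i+\max\{1,LR\}\,\tilde D(\nu_0,\nu).$$

Taking the supremum over $\Theta\times\mathrm S$ and applying (11) proves part 2. ∎
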